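\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{krein}{Krein's uniqueness theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\tip}{\bullet}
\newcommand{\word}{\mathbf v}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Identifiability of sampled ancestor birth-death models from sampling dates, tip counts or one undated tree}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The tree density of the sampled ancestor skyline model can be written with one parameter fewer than the model has [Gavryushkina {\it et al}, 2014]. Later work determined what the distribution of fully dated trees reveals about rates that vary freely through time. We show that much less data reveal the same information.

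We first find all skyline models that share a given tree distribution, allowing unknown shift times and $\rho$-sampling at every shift. They form an explicit family indexed by an interval.

We then consider arbitrary piecewise continuous rates with positive sampling rate. The distribution of the sampling dates, with no genealogy, determines the distribution of the dated tree. The joint distribution of the number of tips and of whether any sampled ancestor is present determines it up to a change of time scale.

Finally, we consider a single tree from a population that grew in the remote past. As the origin recedes, the frequencies of its undated clades converge, and the limits determine the distribution of dated trees up to a change of time scale. It follows that time-dependent rates of the fossilized birth-death process can be estimated consistently from one tree topology and a list of sampling dates, without any divergence time.

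\section*{Author Summary}

Rates of speciation, extinction and disease transmission are usually estimated from trees in which every divergence has been dated. Divergence dates are not observed, and inferring them requires a molecular clock. We ask which parts of a tree are needed in principle. When individuals are sampled through time, the sampling dates distinguish any two models that the dated tree distinguishes. The branching pattern does so too, except that it cannot measure calendar time. One sufficiently large tree is enough for the second conclusion.

\section*{Introduction}

In a birth-death model with sampled ancestors, an individual may stay in the population after it is sampled, so that one sample can descend from another. Gavryushkina et al.~\cite{Gav} derived the tree density for such a model with piecewise constant rates, extending the skyline model of~\cite{Sky}. Their Theorem~2 concerns $l$ given intervals with $\rho$-sampling at the present only. It states that the density depends on the $4l+1$ parameters through $4l$ combinations. Their simulations indicated that fixing one parameter makes the others recoverable.

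Two models with the same distribution of dated trees are now called \emph{congruent}. Louca and Pennell~\cite{LP} described congruence for time-dependent rates and sampling at the present. In that setting Legried and Terhorst~\cite{LT1,LT2} proved that piecewise constant and piecewise polynomial models are identifiable. Louca et al.~\cite{Louca} described congruence for sampling through time with removal of every sampled individual.

The closest work to ours is that of Truman et al.~\cite{Truman}. They proved that the time-dependent fossilized birth-death model, in which no sampled individual is removed, is identifiable, and that identifiability fails when the removal probability is unknown. Dieselhorst and Stadler~\cite{DS} recently restored identifiability for models with removal by adding the numbers of hidden births on branches to the data. All these positive results use a distribution of trees with known divergence times.

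Less is known about the separate parts of a tree. Volz and Frost~\cite{VF} showed, for constant rates, that sampling dates supply much of the power of birth-death inference and suffice to estimate the growth rate. Plazzotta and Colijn~\cite{PC} computed limiting frequencies of small clades in processes whose law does not change with calendar time, and expressed the frequency of cherries through the reproductive number. When all samples are taken at the present, the shape of a tree of given size says nothing about time-dependent rates~\cite{LS}.

Here we complete the theorem of Gavryushkina et al.\ by proving its converse and removing its restriction on $\rho$-sampling. Our main results then replace the dated tree, for general time-dependent rates, by the sampling dates, by a count and one bit, or by the shape of a single large tree.

\section*{Methods}

\subsection*{Time-dependent models with sampled ancestors}

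Time is measured as age before the present. A \emph{model} $\theta$ consists of an origin $T>0$, a probability $\rho$, and piecewise continuous functions $\lambda,\mu,\psi\ge0$ and $0\le r\le1$ on $[0,T]$. Piecewise continuous functions have finitely many discontinuities and finite one-sided limits, and we identify functions that differ at finitely many points.

The process starts with one individual at age $T$. Each individual bifurcates at rate $\lambda$, dies at rate $\mu$ and is sampled at rate $\psi$. Sampling removes it with probability $r$. Individuals alive at age $0$ are sampled independently with probability $\rho$. We always assume that $\inf\lambda>0$, and that $\rho>0$ or $\psi(0+)>0$. We call a model \emph{regular} if
\[
\inf\psi>0,\qquad\text{and}\qquad \rho<1\ \text{ or }\ \mu(0+)>0 .
\]
The fossilized birth-death process is the case $r=0$.

The reconstructed tree has $m$ tips, $m-1$ bifurcations and $k$ sampled ancestors, and so has $N=m+k$ samples. Its distribution is conditioned on $N\ge1$. We use oriented trees, in which the children of a bifurcation are labelled left and right at random. All orientations of a tree are equally likely, so the labels carry no information.

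The \emph{shape} of a tree is what remains when the ages of its nodes, and their ranking, are forgotten. A shape is a single tip $\tip$, a bifurcation $\sigma\vee\tau$ with left and right subtrees $\sigma$ and $\tau$, or a sampled ancestor $\sigma^+$ above a shape $\sigma$.

\subsection*{The skyline model}

A \emph{skyline model}~\cite{Gav} has times $0=t_l<\dots<t_0=T$ and constant parameters $\lambda_i,\mu_i,\psi_i,r_i$ on $[t_i,t_{i-1})$. In addition, every individual alive at $t_i$ is sampled with probability $\rho_i$. For $i<l$ it is then removed with probability $r_{i+1}$. We assume $\lambda_i>0$, $\rho_i<1$ for $i<l$, and $\psi_l+\rho_l>0$.

Put $\rho_0=0$. We call $r_i$ \emph{active} if $\psi_i+\rho_{i-1}>0$. The other $r_i$ have no effect and are ignored. Positive values of $\rho_1,\dots,\rho_{l-1}$ are allowed only in Lemma~\ref{lem:rates} and Theorem~\ref{thm:sky}.

\subsection*{Time changes}

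We mark the quantities of a second model with a tilde. A \emph{time change} is an increasing bijection $\varphi:[0,T]\to[0,\tilde T]$ such that $\varphi$ and $\varphi^{-1}$ are piecewise continuously differentiable. Let $\tilde\theta^\varphi$ be the model on $[0,T]$ with parameters
\[
(\tilde\lambda\circ\varphi)\varphi',\quad(\tilde\mu\circ\varphi)\varphi',\quad(\tilde\psi\circ\varphi)\varphi',\quad\tilde r\circ\varphi,\quad\tilde\rho .
\]
Its trees are those of $\tilde\theta$ with $\varphi^{-1}$ applied to every age. We say that $\theta$ and $\tilde\theta$ are \emph{congruent up to a time change} if $\theta$ is congruent to some $\tilde\theta^\varphi$. Undated trees cannot distinguish such models.

\subsection*{Node weights}

Put $d=\lambda-\mu-\psi$. The probability $u(t)$ that an individual alive at age $t$, or one of its descendants, is sampled afterwards solves
\begin{equation}\label{u}
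u'=\psi+du-\lambda u^2,\qquad u(0)=\rho .
\end{equation}
It is positive for $t>0$. Define
\begin{equation}\label{weights}
q(t)=\exp\int_0^t(d-2\lambda u),\quad w=\frac uq,\quad \gamma=\psi(1-r),\quad \beta=\lambda q,\quad \alpha=\frac{\psi-\gamma u}{q}.
\end{equation}
None of these functions depends on $T$. In a regular model $u(t)<1$, and hence $\alpha(t)>0$, for $t>0$.

Consider a tree with bifurcations at ages $x_i$, tips at positive ages $y_i$, sampled ancestors at ages $z_i$, and $m_0$ tips at the present. Its density is known~\cite{Gav,Mac}, and in our notation it is
\begin{equation}\label{density}
\frac{\rho^{m_0}}{w(T)}\prod_i\beta(x_i)\prod_i\alpha(y_i)\prod_i\gamma(z_i).
\end{equation}
We recall the derivation in the Supporting Information. Our approach is to recover the \emph{weights} $\alpha,\beta,\gamma$ from sums and integrals of~\eqref{density}.

\section*{Results}

The theorems are stated formally and proved in the Supporting Information.

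\subsection*{Congruent skyline models}

Given a skyline model and $c>0$, put $\pi_i=\prod_{j=i}^{l-1}(1-\rho_j)$ and $c_i=1+(c-1)\pi_i$, and define
\begin{equation}\label{family}
\begin{gathered}
\tilde\lambda_i=c_i\lambda_i,\qquad \tilde\psi_i=\frac{\psi_i}{c_i},\qquad \tilde\rho_i=\frac{\rho_i}{c_i},\qquad
\tilde\mu_i=c_i\lambda_i-\frac{\psi_i}{c_i}-d_i,\\
1-\tilde r_i=c_i(1-r_i)\quad\text{for active }r_i .
\end{gathered}
\end{equation}
Theorem~\ref{thm:sky} shows that these are all the skyline models congruent to the given one, even when the origin, the shift times and their number are unknown. They are valid models exactly when
\begin{equation}\label{range}
\max\Bigl\{\rho_l,\ \max_i\Bigl(1-\frac{1-\eta_i}{\pi_i}\Bigr)\Bigr\}\ \le\ c\ \le\ 1+\min_{\text{active }r_i<1}\frac{r_i}{(1-r_i)\pi_i},
\end{equation}
where $\eta_i=\bigl(d_i+\sqrt{d_i^2+4\lambda_i\psi_i}\bigr)/(2\lambda_i)$ and an empty minimum is infinite.

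If $\rho_1=\dots=\rho_{l-1}=0$, then $c_i=c$ for all $i$. In this case the theorem says that the $4l$ combinations of~\cite{Gav}, namely $d_i$, $\lambda_i\psi_i$, $(1-r_i)\psi_i$, $\lambda_i/\lambda_{i+1}$ and $\rho_l\lambda_l$, are all identifiable. The general case shows that sampling at the shift times does not remove the free parameter.

For example, take the constant parameters $(\lambda,\mu,\psi,r,\rho)=(0.9,0.2,0.3,0.6,0)$ simulated in~\cite{Gav}. Then $c$ ranges from about $0.84$ to $2.5$. The reproductive number $\lambda/(\mu+\psi r)$, whose true value is $2.37$, ranges from $3.20$ down to $1.30$.

\subsection*{Sampling dates without a tree}

Two regular models with the same distribution of sampling dates are congruent (Theorem~\ref{thm:dates}). In particular, a regular fossilized birth-death model is identified by the ages of its samples, without knowing how they are related or which of them are ancestors.

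There is also a version for samples of a fixed size. For any one $n\ge3$, the distribution of the dates given $N=n$ determines the distribution of the dated tree given its size, for every size. This is false for $n=2$ (Proposition~\ref{prop:sharp}).

\subsection*{Tip counts without dates}

Record only the number of tips and whether the tree contains a sampled ancestor. Two regular models give the same distribution to this pair if and only if they are congruent up to a time change (Theorem~\ref{thm:count}). The number of tips alone is not enough (Proposition~\ref{prop:sharp}).

If $r$ is a known constant less than one, this pair therefore determines the whole model up to a time change. In particular it determines $\rho$ and the successive values of the reproductive number. The proof represents two generating functions as characteristic functions of vibrating strings and applies Krein's inverse spectral theorem~\cite{KK,KW}.

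\subsection*{One undated tree}

The previous results concern distributions, which describe many independent trees. Now let the rates be defined for all ages, with positive net growth in the remote past, and observe one tree with a distant origin.

On survival, the number of clades of each shape, divided by the number of tips, converges as $T\to\infty$. Two models have the same limits if and only if they are congruent up to a time change (Theorem~\ref{thm:one}). This does not require regularity, so sampling may have begun recently.

When $\psi>0$, the list of sampling dates fixes the time change. We need not know which date belongs to which node. For known constant $r<1$ this gives a consistent nonparametric estimator of $\lambda,\mu,\psi$ and $\rho$ from one tree (Corollary~\ref{cor:est}).

\section*{Discussion}

For regular models, divergence times add nothing to what the sampling dates identify, and add only the time scale to what the shape identifies. The identifiability theorem of Truman et al.~\cite{Truman} thus holds for far smaller summaries of the data. Congruent models with different removal probabilities remain indistinguishable, and for skyline models~\eqref{range} gives the exact extent of this ambiguity.

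We have not bounded the precision of any estimator. Divergence times may improve precision greatly, and the inversions used for counts and shapes may be numerically unstable. The single-tree result also assumes that the shape, including its sampled ancestors, is known without error. Rates of convergence and the effect of errors in the topology remain to be studied.

\newpage
\begin{center}
{\Large Supporting Information}
\end{center}

\section{The reconstructed process}

This section collects background. The description of congruence by the rates of the reconstructed process, and the recovery of the parameters from them, come from~\cite{Louca,Truman}. We include short proofs in the form that we need. Put
\[
b=\lambda u,\qquad h=\frac\psi u-\gamma .
\]
In a skyline model, \eqref{u} holds between the shift times, $u(0)=\rho_l$, and
\begin{equation}\label{jump}
u(t_i+)=\rho_i+(1-\rho_i)u(t_i-),\qquad 0<i<l,
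\end{equation}
where $t_i+$ is the older side of $t_i$. When counting lineages we include the stem from the origin to the root.

\begin{lemma}\label{lem:rates}
The lineages of the reconstructed tree evolve independently. Each bifurcates at rate $b$, acquires sampled ancestors at rate $\gamma$ and ends in a tip at rate $h$. In a skyline model, a lineage reaching $t_i>0$ is sampled with probability $\rho_i/u(t_i+)$, and if sampled it continues with probability $(1-r_{i+1})u(t_i-)$.

Two models are congruent if and only if they have the same origin and the same values of these rates and probabilities.
\end{lemma}

\begin{proof}
An individual alive at age $t$ belongs to the tree with probability $u(t)$. It produces a bifurcation of the tree at rate $\lambda u^2$, a sampled ancestor at rate $\gamma u$ and a tip at rate $\psi-\gamma u$. Conditioning on its belonging to the tree divides these rates by $u$. The same calculation gives the probabilities at $t_i$. Given which individuals belong to the tree at an age, their descendants are independent by the branching property.

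Hence the listed quantities determine the tree distribution. Conversely, $T$ is the supremum of the possible bifurcation ages. Let $L(t)$ be the number of lineages at age $t>0$, so that $0<\E L(t)<\infty$. The three kinds of node have intensities $b\,\E L$, $\gamma\,\E L$ and $h\,\E L$, so the tree distribution determines the rates. The expected numbers of tips and sampled ancestors at $t_i$ determine the probabilities in the same way.
\end{proof}

If $r<1$ is known and $\psi>0$, congruent models are equal. Indeed,
\begin{equation}\label{recover}
\psi=\frac{\gamma}{1-r},\qquad u=\frac{\psi}{\gamma+h},\qquad \lambda=\frac bu,\qquad \rho=u(0+),
\end{equation}
and \eqref{u} then gives $\mu$.

Equations \eqref{u} and \eqref{weights} give
\begin{equation}\label{w}
\frac{w'}{w}=b+\gamma+h,\qquad\text{that is,}\qquad w'=\alpha+\gamma w+\beta w^2 .
\end{equation}
A lineage therefore passes from age $t$ to age $s<t$ without a node with probability $w(s)/w(t)$. Multiplying these factors and the rates over a tree gives \eqref{density}, since $b/w=\beta$, $hw=\alpha$ and $w(0)=\rho$.

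Let $A(t)=\rho+\int_0^t\alpha$, $B(t)=\int_0^t\beta$ and $\Gamma(t)=\int_0^t\gamma$. Our standing assumptions give $A(t)>0$ for $t>0$. Define
\begin{equation}\label{W}
W_\tip=A,\qquad W_{\sigma\vee\tau}(t)=\int_0^t\beta W_\sigma W_\tau,\qquad W_{\sigma^+}(t)=\int_0^t\gamma W_\sigma .
\end{equation}
Integrating \eqref{density} shows that a tree with origin $t$ has shape $\sigma$ with probability $W_\sigma(t)/w(t)$. Thus $\sum_\sigma W_\sigma=w$. Without conditioning on $N\ge1$ the probability is $q(t)W_\sigma(t)$. The measure $dW_\tip=dA$ always includes an atom $\rho$ at $0$.

\begin{lemma}\label{lem:scale}
If a time change $\varphi$ and a constant $\kappa>0$ satisfy
\[
\tilde A\circ\varphi=\kappa A,\qquad \tilde B\circ\varphi=B/\kappa,\qquad \tilde\Gamma\circ\varphi=\Gamma,
\]
then $\theta$ is congruent to $\tilde\theta^\varphi$.
\end{lemma}

\begin{proof}
Change variables by $\varphi$ in \eqref{density}. A tree has one more tip than it has bifurcations, so the two probability densities differ by a constant factor. They are therefore equal.
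\end{proof}

We call the replacement of $(A,B,\Gamma)$ by $(\kappa A,B/\kappa,\Gamma)$ a \emph{rescaling}. It multiplies every $W_\sigma$ by $\kappa$.

\section{Congruence classes of the skyline model}

Two skyline models with the same origin can be written on the same intervals by adding shift times at which nothing changes and $\rho_i=0$.

\begin{theorem}\label{thm:sky}
Two skyline models are congruent if and only if they have the same origin and, written on the same intervals, satisfy \eqref{family} for some $c>0$. For a given model, the possible values of $c$ are the positive numbers satisfying \eqref{range}. Consequently:
\begin{enumerate}
\item A model is congruent to no other skyline model if and only if some active $r_i$ is zero and, in addition, $\rho_l=1$ or some $\mu_i$ is zero.
\item The tree distribution determines the model once we know any one $\lambda_i$, any one $\mu_i$, one positive $\psi_i$, one positive $\rho_i$, or one active $r_i<1$.
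\end{enumerate}
\end{theorem}

\begin{proof}
Suppose the models are congruent, and apply Lemma~\ref{lem:rates}. Put $c_i=\tilde\lambda_i/\lambda_i$. On interval $i$, equality of $b$ gives $\tilde u=u/c_i$. Equality of $\gamma+h=\psi/u$ then gives $\tilde\psi_i=\psi_i/c_i$. Since $u'/u=\psi/u+d_i-b$, we also have $\tilde d_i=d_i$, which is the formula for $\tilde\mu_i$.

Equality of $\rho_i/u(t_i+)$ gives $\tilde\rho_i=\rho_i/c_i$ for $i<l$, and $u(0)=\rho_l$ gives the same for $i=l$. The formula for $\tilde r_i$ follows from equality of $\gamma$ if $\psi_i>0$. If $\rho_{i-1}>0$, it follows from equality of $(1-r_i)u(t_{i-1}-)$. Finally, \eqref{jump} for the second model reads
\[
\frac{\rho_i+(1-\rho_i)u(t_i-)}{c_i}=\frac{\rho_i}{c_i}+\Bigl(1-\frac{\rho_i}{c_i}\Bigr)\frac{u(t_i-)}{c_{i+1}} .
\]
As $u(t_i-)>0$, this is equivalent to
\begin{equation}\label{crec}
c_i=\rho_i+(1-\rho_i)c_{i+1}.
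\end{equation}
The solution with $c_l=c$ is $c_i=1+(c-1)\pi_i$.

Conversely, if \eqref{family} holds, the function equal to $u/c_i$ on interval $i$ solves \eqref{u} and \eqref{jump} for the second model. It is therefore $\tilde u$, and all the quantities in Lemma~\ref{lem:rates} agree.

For $c>0$, \eqref{crec} gives $c_i>\rho_i$ for $i<l$. The only further conditions for a valid model are
\[
c\ge\rho_l,\qquad \lambda_ic_i^2-d_ic_i-\psi_i\ge0,\qquad c_i(1-r_i)\le1\ \text{ for active }r_i .
\]
The quadratic has larger root $\eta_i$ and a nonpositive smaller root. These conditions are therefore \eqref{range}. The value of the quadratic at $1$ is $\mu_i$, so $\eta_i\le1$ with equality exactly when $\mu_i=0$. This proves the first consequence. Each parameter listed in the second is strictly monotone in $c$.
\end{proof}

\section{Sampling dates}

For a regular model and $0<s<T$, put
\[
a(s)=\frac{\gamma(s)}{\alpha(s)},\qquad D(s)=\int_s^T\beta,\qquad C=2D+a,\qquad G=D(D+a).
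\]
Since $a\ge0$, we have
\begin{equation}\label{invert}
a=\sqrt{C^2-4G},\qquad D=\tfrac12(C-a).
\end{equation}
By \eqref{density}, the density of observing exactly the dates $s_1>\dots>s_n>0$ is $f_n/w(T)$, where
\[
f_n(s_1,\dots,s_n)=\alpha(s_1)\cdots\alpha(s_n)\,P_n(s_1,\dots,s_n).
\]
Here $P_n$ is the total mass of the trees with these dates when each bifurcation has weight $\beta(x)\,dx$ and each sampled ancestor has weight $a(z)$.

The youngest sample is always a tip, and every bifurcation is older than $s_{n-1}$. Hence $P_n$ does not depend on $s_n$. The same formula holds when $s_{n-1}>s_n=0$, with $\rho$ in place of $\alpha(s_n)$.

\begin{lemma}\label{lem:dates}
All $P_n$ are positive, and
\[
P_1=1,\qquad P_2=C(s_1),\qquad P_3=C(s_1)C(s_2)+2G(s_1).
\]
For every $n\ge2$,
\begin{equation}\label{limit}
\lim_{s_1\uparrow T}\frac{P_n(s_1,\dots,s_n)}{C(s_1)}=P_{n-1}(s_2,\dots,s_n).
\end{equation}
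\end{lemma}

\begin{proof}
The oldest sample is either a sampled ancestor or a tip whose parent is a bifurcation. Deleting it, together with that parent in the second case, leaves a tree on $s_2,\dots,s_n$ whose nodes keep their types.

Let this smaller tree have $L(x)$ lineages at age $x$. The oldest sample can be restored as a sampled ancestor on any of the $L(s_1)$ lineages. It can also be restored as a tip, to the left or right of any lineage at an age $x>s_1$. Each tree arises once in this way. If $\Pi$ denotes the measure on the smaller trees, of total mass $P_{n-1}$, then
\begin{equation}\label{insert}
P_n=\int\Bigl(a(s_1)L(s_1)+2\int_{s_1}^T\beta(x)L(x)\,dx\Bigr)\,d\Pi .
\end{equation}
For $x\ge s_1$ we have $1\le L(x)\le L(s_1)\le n-1$. The integrand thus lies between $C(s_1)$ and $C(s_1)L(s_1)$, which proves positivity. For each tree $L(s_1)\to1$ as $s_1\uparrow T$, so dominated convergence gives \eqref{limit}.

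For $n=2$ we have $L=1$, and so $P_2=C(s_1)$. For $n=3$ there is a second lineage at $s_1$ precisely when the smaller tree bifurcates at an age $y>s_1$. Such trees have mass $2\beta(y)\,dy$. Hence
\[
P_3-C(s_1)C(s_2)=\int_{s_1}^T2\beta(y)\bigl(a(s_1)+2D(s_1)-2D(y)\bigr)\,dy=2G(s_1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dates}
Let $n\ge3$, and suppose that two regular models have the same distribution of sampling dates given $N=n$. Then they have the same distribution of dated trees given $N=n'$, for every $n'\ge1$. In particular, two regular models are congruent if and only if their multisets of sampling dates have the same distribution.
\end{theorem}

\begin{proof}
Since $f_n>0$, the origin is the supremum of the possible dates, so $\tilde T=T$. The hypothesis says that $\tilde f_n/f_n$ is constant almost everywhere. By continuity it is constant on all tuples that avoid the finitely many discontinuities of the parameters. We consider only such tuples.

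Let $s_1\uparrow T$ and apply \eqref{limit} in both models. This shows that $\tilde f_{n-1}/f_{n-1}$ does not depend on $s_2,\dots,s_n$. By induction, $\tilde f_j/f_j$ is constant for every $j\le n$.

The cases $j=1,2,3$ give positive constants $\kappa,\xi,\xi_3$ with
\[
\tilde\alpha=\kappa\alpha,\qquad \tilde C=\xi C,\qquad \tilde P_3=\xi_3P_3 .
\]
Divide the last equation by $C(s_1)$ and use \eqref{limit}. We obtain $\xi^2C(s_2)=\xi_3C(s_2)$, so $\xi_3=\xi^2$. The formula for $P_3$ now gives $\tilde G=\xi^2G$. By \eqref{invert}, $\tilde a=\xi a$ and $\tilde D=\xi D$. Hence
\[
\tilde\alpha=\kappa\alpha,\qquad\tilde\beta=\xi\beta,\qquad\tilde\gamma=\kappa\xi\gamma .
\]
The constant ratio $\tilde f_n/f_n$ also applies to samples with exactly one date equal to $0$. Since $P_n$ does not depend on $s_n$, this gives $\tilde\rho=\kappa\rho$.

The product of weights in \eqref{density} is therefore multiplied by $\kappa^m\xi^{m-1}(\kappa\xi)^k=(\kappa\xi)^N/\xi$. This depends only on $N$, which proves the first claim. The distribution of the dates also gives the distribution of $N$, which proves the second.
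\end{proof}

\section{Tip counts}

We use the following special case of Krein's correspondence between strings and their characteristic functions~\cite{KK,KW}.

\begin{krein}
Let $M$ be a nonzero finite measure on $[0,\infty)$ with compact support. For $\zeta>0$ let $\Phi$ and $\Psi$ be the solutions on $[0,\infty)$ of
\[
\Phi(x)=1+\zeta\int_{[0,x]}(x-y)\Phi(y)\,M(dy),\qquad
\Psi(x)=x+\zeta\int_{[0,x]}(x-y)\Psi(y)\,M(dy).
\]
The function $\mathfrak h_M(\zeta)=\lim_{x\to\infty}\Psi(x)/\Phi(x)$ is real analytic on $(0,\infty)$ and determines $M$.
\end{krein}

For a regular model, rescale the weights so that $\sum_\sigma W_\sigma(T)=1$. Put $H(t)=\int_t^T\gamma$. For $z\in\{0,1\}$ define
\[
\alpha_z=\alpha e^{zH},\qquad \beta_z=\beta e^{-zH},\qquad X_z(t)=\int_t^T\beta_z,\qquad \ell_z=X_z(0).
\]
Let $M_z$ be the image of the measure $e^{zH}dA$ under $X_z$. It has density $(\alpha_z/\beta_z)\circ X_z^{-1}>0$ on $(0,\ell_z)$ and an atom $A(0)e^{zH(0)}$ at $\ell_z$.

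\begin{lemma}\label{lem:string}
For $0<\zeta\le1$ and $z\in\{0,1\}$, with $0^0=1$,
\[
\E\bigl[(-\zeta)^mz^k\bigr]=-\frac1{\mathfrak h_{M_z}(\zeta)} .
\]
\end{lemma}

\begin{proof}
For $|y|\le1$ the series $V(t)=\sum_\sigma W_\sigma(t)y^{m(\sigma)}z^{k(\sigma)}$ converges absolutely, and $V(T)=\E[y^mz^k]$. Summing \eqref{W} gives
\begin{equation}\label{V}
V'=y\alpha+z\gamma V+\beta V^2,\qquad V(0)=yA(0).
\end{equation}
Take $y=-\zeta$ and put $v=-e^{zH}V$. Then
\[
v'=\zeta\alpha_z-\beta_zv^2,\qquad v(0)=\zeta M_z(\{\ell_z\}).
\]
Let $\hat v=v\circ X_z^{-1}$ on $[0,\ell_z)$ and $\hat v=0$ on $[\ell_z,\infty)$. Put $Y(x)=\exp(-\int_0^x\hat v)$, so that $Y'=-\hat vY$.

On $(0,\ell_z)$ we have $\hat v'=\hat v^2-\zeta\,dM_z/dx$, and hence $Y''=\zeta Y\,dM_z/dx$. At $\ell_z$ the derivative $Y'$ jumps by $\zeta M_z(\{\ell_z\})Y(\ell_z)$. Beyond $\ell_z$ the function $Y$ is constant. Thus $dY'=\zeta Y\,dM_z$, with $Y(0)=1$ and $Y'(0)=-v(T)$. By uniqueness for this linear equation,
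\[
Y=\Phi-v(T)\Psi .
\]
As $x\to\infty$, $Y$ stays bounded, while $\Phi(x)\ge1+\zeta\int_{[0,x]}(x-y)M_z(dy)\to\infty$. Dividing by $\Phi$ gives $v(T)\,\mathfrak h_{M_z}(\zeta)=1$. Finally, $v(T)=-V(T)$.
\end{proof}

\begin{theorem}\label{thm:count}
For two regular models the following are equivalent.
\begin{enumerate}
\item The pairs $(m,\mathbf 1_{\{k>0\}})$ have the same distribution.
\item The shapes have the same distribution.
\item The models are congruent up to a time change.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 2, and 2 implies 1. Assume 1, and rescale both sets of weights as above. The expectations in Lemma~\ref{lem:string} agree for $z=0$ and for $z=1$. By analyticity and Krein's theorem, $\tilde M_z=M_z$ for both values of $z$.

The supports give $\tilde\ell_z=\ell_z$. Hence $\varphi_z=\tilde X_z^{-1}\circ X_z$ is a time change. Its definition and the equality of the measures give
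\begin{equation}\label{two}
\beta_z=(\tilde\beta_z\circ\varphi_z)\varphi_z',\qquad \alpha_z=(\tilde\alpha_z\circ\varphi_z)\varphi_z' .
\end{equation}
It remains to compare the two time changes. We use the classical travel time along a string. The product $\alpha_z\beta_z=\alpha\beta$ does not depend on $z$, so \eqref{two} yields
\[
\int_0^t\sqrt{\alpha\beta}=\int_0^{\varphi_z(t)}\sqrt{\tilde\alpha\tilde\beta}\qquad(z=0,1).
\]
The integrands are positive on the open intervals. Therefore $\varphi_0=\varphi_1$, and we call this map $\varphi$.

Since $e^H=\alpha_1/\alpha_0$, \eqref{two} gives $\tilde H\circ\varphi=H$, and so $\tilde\Gamma\circ\varphi=\Gamma$. The case $z=0$, including the atom of $M_0$, gives $\tilde A\circ\varphi=A$ and $\tilde B\circ\varphi=B$. Undoing the rescaling and applying Lemma~\ref{lem:scale} proves 3.
\end{proof}

\section{One undated tree}

A \emph{growing model} consists of $\rho$ and bounded parameters on $[0,\infty)$ that restrict to a model on every $[0,T]$, and for which the growth rate $\delta=\lambda-\mu-\psi r$ satisfies $\liminf_{t\to\infty}\delta(t)>0$. Two growing models are congruent up to a time change if one increasing bijection $\varphi$ of $[0,\infty)$ makes their restrictions to $[0,T]$ and $[0,\varphi(T)]$ congruent in that sense, for every $T$.

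Put $\omega(t)=\exp(-\int_0^t\delta)$. There are constants $C_0,\varepsilon>0$ such that
\begin{equation}\label{decay}
\omega(t)/\omega(s)\le C_0e^{-\varepsilon(t-s)}\qquad(0\le s\le t).
\end{equation}
Define
\begin{equation}\label{F}
\chi(t)=\omega(t)q(t)=\exp\Bigl(-\int_0^t(2b+\gamma)\Bigr),\qquad F(\sigma)=\int_{[0,\infty)}\chi\,dW_\sigma,\qquad S(t)=\rho+\int_0^t\omega\psi .
\end{equation}
By \eqref{w}, $qw'=\psi+\lambda u^2$. Hence
\begin{equation}\label{sumF}
\sum_\sigma F(\sigma)\le\rho+\int_0^\infty\omega(\psi+\lambda)<\infty .
\end{equation}

The \emph{clade} of a node consists of the node and all its descendants in the reconstructed tree. In the process with origin $T$, let $K_\sigma$ count the nodes whose clade has shape $\sigma$, so that $K_\tip=m$. Let $N(t)$ count the samples of age at most $t$, and let $Z(t)$ be the population size at age $t$.

The next lemma is a time-dependent version of familiar laws of large numbers for fringe subtrees~\cite{Nerman,Aldous,PC}.

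\begin{lemma}\label{lem:lln}
Condition on $Z(0)>0$ and let $T\to\infty$. Then $K_\sigma/Z(0)\to F(\sigma)$ and $N(t)/Z(0)\to S(t)$ in probability, for every shape $\sigma$ and every $t\in[0,\infty]$.
\end{lemma}

\begin{proof}
We first work without any conditioning. The process $U(t)=\omega(T)Z(t)/\omega(t)$ is a martingale of mean one as $t$ decreases from $T$. Each individual changes $Z$ by $\pm1$ at rate $\lambda+\mu+\psi r$, so
\begin{equation}\label{var}
\E\bigl(U(0)-U(t)\bigr)^2=\omega(T)\int_0^t\frac{\lambda+\mu+\psi r}{\omega}.
\end{equation}
This tends to zero for fixed $t$. For $t=T$ it is bounded uniformly in $T$, by \eqref{decay}.

An individual alive at age $s$ produces a node with clade $\sigma$ with intensity $q(s)\,dW_\sigma(s)$. Indeed, for $\sigma=\sigma_1\vee\sigma_2$ the rate is $\lambda\,qW_{\sigma_1}\,qW_{\sigma_2}=qW_\sigma'$. For $\sigma=\tau^+$ it is $\gamma\,qW_\tau$. For a tip it is $q\alpha$, together with an atom $\rho$ at $0$.

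Fix $t$ and put $F_t=\int_{[0,t]}\chi\,dW_\sigma$. Let $K^t$ count the nodes of age at most $t$ with clade $\sigma$. Given $Z(t)$, it is a sum of $Z(t)$ independent copies of a variable whose law does not depend on $T$. This variable has mean $F_t/\omega(t)$. Its variance is finite, because it is at most the number of births and samples of a process with bounded rates on $[0,t]$. Therefore
\[
\E\bigl(\omega(T)K^t-F_tU(t)\bigr)^2=O(\omega(T)).
\]
Also $\omega(T)\E(K_\sigma-K^t)\le F(\sigma)-F_t$. Together with \eqref{var}, these bounds give
\[
\limsup_{T\to\infty}\E\bigl|\omega(T)K_\sigma-F(\sigma)U(0)\bigr|\le2\bigl(F(\sigma)-F_t\bigr).
\]
Letting $t\to\infty$ shows that the limit is zero.

The probability that $Z(0)>0$ is at least $1/\E U(0)^2$, which is bounded away from zero. Given this event, $Z(0)$ is geometric~\cite{Kendall}, and its mean is at least $\E Z(0)=1/\omega(T)$. Thus $\Pr(U(0)\le x\mid Z(0)>0)\le x$ for every $x>0$. We may therefore condition and divide by $U(0)=\omega(T)Z(0)$.

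The proof for $N(t)$ is the same, with the intensity of samples in place of $q\,dW_\sigma$.
\end{proof}

Growing models need not be regular, so we give a direct argument for shapes with a fixed origin.

\begin{lemma}\label{lem:fixed}
Let $s,\tilde s,\kappa>0$ and suppose that $\tilde W_\sigma(\tilde s)=\kappa W_\sigma(s)$ for every $\sigma$. Then the restrictions of the two models to $[0,s]$ and $[0,\tilde s]$ are congruent up to a time change.
\end{lemma}

\begin{proof}
After rescaling we may take $\kappa=1$. The function $x(t)=\int_0^t\beta A$ is strictly increasing. Put $\sigma_0=\sigma$ and $\sigma_j=\sigma_{j-1}\vee\tip$. By \eqref{W},
\[
W_{\sigma_j}(s)=\int_{[0,s]}\frac{(x(s)-x(t))^j}{j!}\,dW_\sigma(t).
\]
A finite measure with compact support is determined by its moments. Hence the image of $dW_\sigma$ under $t\mapsto x(s)-x(t)$ is the same in both models.

For $\sigma=\tip\vee\tip$ this image has support $[0,x(s)]$, so $\tilde x(\tilde s)=x(s)$. The increasing homeomorphism $\varphi=\tilde x^{-1}\circ x$ then satisfies $\tilde W_\sigma\circ\varphi=W_\sigma$ for every $\sigma$. In particular $\tilde A\circ\varphi=A$.

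On $(0,s]$ we have $dB=dx/A$ and $d\Gamma=dW_{\tip^+}/A$. It follows that $\tilde B\circ\varphi=B$ and $\tilde\Gamma\circ\varphi=\Gamma$. Thus $\varphi=\tilde B^{-1}\circ B$ is a time change, and Lemma~\ref{lem:scale} applies.
\end{proof}

The numbers $F(\sigma)$ mix clades of all ages with unknown weights. The next lemma undoes this mixture. It uses the shuffle identity for iterated integrals~\cite{Ree} and the idea that expected iterated integrals can determine the law of a random path~\cite{CL}. We prove the case that we need.

\begin{lemma}\label{lem:unmix}
Suppose that $\tilde F$ is a constant multiple of $F$. Then there are arbitrarily large $s$ for which the hypothesis of Lemma~\ref{lem:fixed} holds with some $\tilde s$ and $\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: clade frequencies as expectations.}
Since $qA$ is a probability, $\chi\le\omega/A$, and so $\chi(t)\to0$. Thus $\nu=-d\chi$ is a probability measure with positive density on $(0,\infty)$. By Tonelli's theorem, $F(\sigma)=\int W_\sigma\,d\nu$.

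For a finite sequence of shapes $\word=(\tau_1,\dots,\tau_j)$ and $0<s<t$, put
\[
I_\word(s,t)=\int_{s<y_1<\dots<y_j<t}\ \prod_{i=1}^j\beta(y_i)W_{\tau_i}(y_i)\,dy_i ,
\qquad
\sigma(\word)=(\cdots((\tip\vee\tip)\vee\tau_1)\cdots)\vee\tau_j .
\]
For the empty sequence, $I_\word=1$. The map $\word\mapsto\sigma(\word)$ is injective, because $\word$ can be read along the path from the leftmost tip to the root.

Let $(s,t)$ be a random pair with law
\[
Q(ds,dt)=\frac{\beta(s)A(s)^2\,ds\,\nu(dt)}{F(\tip\vee\tip)},\qquad 0<s<t .
\]
Expectations in this proof refer to $Q$. By \eqref{W}, $W_{\sigma(\word)}(t)=\int_0^t\beta(s)A(s)^2I_\word(s,t)\,ds$. Hence
\begin{equation}\label{EI}
\E I_\word=\frac{F(\sigma(\word))}{F(\tip\vee\tip)},
\end{equation}
and these expectations agree in the two models.

\emph{Step 2: the joint law of the $I_\word$.}
Split the domain of integration of $I_\word I_{\word'}$ according to the order of all its variables. This writes the product as the sum of $I_{\word''}$ over all interleavings $\word''$ of $\word$ and $\word'$, with multiplicity. The identity is the same in both models. Hence every monomial $J$ in the $I_\word$ has the same expectation in both.

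Put $X=\int_s^t\beta w$. Since $\sum_\tau W_\tau=w$, we have
\[
\sum_{|\word|=j}I_\word=\frac{X^j}{j!}.
\]
This has three consequences. First, $0\le I_\word\le X^{|\word|}$. Second, $\E[JX^j]$ agrees in the two models, by monotone convergence. Third, $\E e^X<\infty$, by \eqref{sumF}, \eqref{EI} and the injectivity of $\word\mapsto\sigma(\word)$.

For each monomial $J$, the measure $\E[J;X\in\cdot\,]$ therefore has a finite exponential moment and is determined by its moments. So $\E[J;X\le R]$ agrees in the two models for every $R$. On $\{X\le R\}$ the countable family $I=(I_\word)_\word$ lies in the compact space $\prod_\word[0,R^{|\word|}]$. By the Stone--Weierstrass theorem, the laws of $I$ restricted to this event agree. Letting $R\to\infty$ shows that $I$ and $\tilde I$ have the same law.

\emph{Step 3: matching ages.}
The map $\tilde I$ is continuous on $\{0<\tilde s<\tilde t\}$. Its range is a countable union of compact sets, and is therefore a Borel set of probability one. So for $Q$-almost every $(s,t)$ there is a pair $(\tilde s,\tilde t)$ with $I(s,t)=\tilde I(\tilde s,\tilde t)$. Since $Q$ has a positive density, $s$ can be taken arbitrarily large.

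Fix such pairs, and let $x(t)=\int_0^t\beta A$ as before. The sequence $(\tip)$ shows that $x(t)-x(s)$ agrees in the two models. The sequence of $j$ copies of $\tip$ followed by $\sigma$ gives
\[
I_\word(s,t)=\int_s^t\frac{(x(y)-x(s))^j}{j!}\,\frac{W_\sigma(y)}{A(y)}\,dx(y).
\]
Regard $W_\sigma(y)/A(y)$ as a continuous function of $x(y)-x(s)$. In the two models it is defined on the same compact interval and has the same moments. It is therefore the same function. Its value at the left endpoint gives
\[
\frac{W_\sigma(s)}{A(s)}=\frac{\tilde W_\sigma(\tilde s)}{\tilde A(\tilde s)}\qquad\text{for every }\sigma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:one}
For a growing model, conditionally on $Z(0)>0$ and as $T\to\infty$,
\begin{equation}\label{limits}
\frac{K_\sigma}{m}\to\frac{F(\sigma)}{F(\tip)},\qquad\frac{N(t)}{N}\to\frac{S(t)}{S(\infty)}
\end{equation}
in probability. Two growing models have the same first limit for every $\sigma$ if and only if they are congruent up to a time change. If they also have the same second limit for every $t$, and $\psi>0$, then they are congruent for every origin.
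\end{theorem}

\begin{proof}
Lemma~\ref{lem:lln} gives \eqref{limits}, since $F(\tip)>0$ and $S(\infty)>0$.

Suppose that the first limits agree. By Lemmas~\ref{lem:fixed} and~\ref{lem:unmix}, for arbitrarily large $s$ the restriction of $\theta$ to $[0,s]$ is congruent to a restriction of $\tilde\theta$ up to a time change $\varphi_s$.

The function $\Lambda(t)=\int_0^tb$ is continuous and strictly increasing. By Lemma~\ref{lem:rates}, $\tilde\Lambda\circ\varphi_s=\Lambda$ on $[0,s]$. Hence $\Lambda(\infty)\le\tilde\Lambda(\infty)$, and every $\varphi_s$ is a restriction of $\varphi=\tilde\Lambda^{-1}\circ\Lambda$. Exchanging the models gives $\Lambda(\infty)=\tilde\Lambda(\infty)$. Thus $\varphi$ is a bijection of $[0,\infty)$, as required.

Conversely, suppose that the models are congruent up to $\varphi$. By Lemma~\ref{lem:rates}, \eqref{w} and \eqref{F}, we have $\tilde\chi\circ\varphi=\chi$ and $\tilde w\circ\varphi=\kappa w$ for some constant $\kappa$. The shape probabilities $W_\sigma/w$ correspond under $\varphi$. So $\tilde W_\sigma\circ\varphi=\kappa W_\sigma$ and $\tilde F=\kappa F$.

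Finally, $S(t)=w(0)+\int_0^t\chi w(\gamma+h)$, so $\tilde S\circ\varphi=\kappa S$. If the second limits also agree, then $S\circ\varphi=S$. When $\psi>0$ the function $S$ is strictly increasing, so $\varphi$ is the identity.
\end{proof}

Fix $r_0\in[0,1)$ and $L>1$. Let $\mathcal K$ be the set of growing models with $r=r_0$ such that $\lambda,\mu,\psi$ are $L$-Lipschitz and at most $L$, $\lambda$ and $\psi$ are at least $1/L$, and $\delta\ge1/L$ on $[L,\infty)$.

\begin{corollary}\label{cor:est}
There is an estimator that uses only the unoriented shape of one tree and the unordered list of its sampling dates, and has the following property. For every model in $\mathcal K$, conditionally on $Z(0)>0$ and as $T\to\infty$, it converges in probability to $(\lambda,\mu,\psi,\rho)$, uniformly on bounded intervals of ages.
\end{corollary}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact under locally uniform convergence. Let $\Xi(\theta)$ list the limits in \eqref{limits} for all unoriented shapes and all rational $t$. By \eqref{W}, $F(\sigma)$ does not depend on the orientation of $\sigma$. The limit for an unoriented shape is thus the oriented limit multiplied by the number of distinct orientations.

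Theorem~\ref{thm:one} and \eqref{recover} show that $\Xi$ is injective on $\mathcal K$. It is also continuous for the product topology. Indeed, the integrands in \eqref{F} depend continuously on the parameters on bounded intervals, and their tails are uniformly small by \eqref{decay} and the bound $qW_\sigma'\le\psi+\lambda$. Hence $\Xi$ has a continuous inverse on its range.

Choose a metric for the product topology. Let $\hat\theta\in\mathcal K$ be a measurable minimiser of the distance from $\Xi(\hat\theta)$ to the observed ratios. The distance from $\Xi(\hat\theta)$ to $\Xi(\theta)$ is at most twice the distance from the observed ratios to $\Xi(\theta)$. The latter tends to zero in probability by \eqref{limits}, so $\hat\theta\to\theta$ in probability.
\end{proof}

\section{Sharpness}

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:dates} fails for $n=2$. Theorem~\ref{thm:count} fails if the pair in its first condition is replaced by $m$.
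\end{proposition}

\begin{proof}
Take a model with constant $\lambda,\mu,\psi>0$ and $0<r,\rho<1$. We first show that any continuous $\tilde\alpha,\tilde\beta,\tilde\gamma$ that are uniformly close enough to its weights are the weights of a regular model with the same $\rho$ and $T$.

Let $\tilde w$ solve $\tilde w'=\tilde\alpha+\tilde\gamma\tilde w+\tilde\beta\tilde w^2$ with $\tilde w(0)=\rho$. Keep the original $u$, and put
\[
\tilde q=\frac u{\tilde w},\quad \tilde\lambda=\frac{\tilde\beta}{\tilde q},\quad \tilde\psi=\tilde\alpha\tilde q+\tilde\gamma u,\quad \tilde r=1-\frac{\tilde\gamma}{\tilde\psi},\quad \tilde\mu=\tilde\lambda-\tilde\psi-2\tilde\lambda u-\frac{\tilde q'}{\tilde q}.
\]
The functions $\tilde w$ and $\tilde w'$ are uniformly close to $w$ and $w'$. The new parameters are therefore close to the original ones and define a regular model. Differentiating $u=\tilde q\tilde w$ shows that $u$ solves \eqref{u} for this model. By \eqref{weights}, it has the prescribed weights.

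For the first claim, let $e\ge0$ be a nonzero smooth function with compact support in $(0,T)$. For small $\epsilon>0$ take
\[
\tilde\alpha=\alpha,\qquad\tilde\beta=\beta+\epsilon e',\qquad\tilde\gamma=\gamma+2\epsilon e\alpha .
\]
Then $\tilde D=D-\epsilon e$ and $\tilde a=a+2\epsilon e$, so $\tilde C=C$. The mass $\rho^2\int_0^T\beta$ of two samples at the present is also unchanged. The dates given $N=2$ thus have the same distribution. However, the conditional probability $a(s_1)/C(s_1)$ that the older sample is an ancestor has changed.

For the second claim take
\[
\tilde\alpha(t)=\alpha(t)\exp(\epsilon t),\qquad\tilde\beta(t)=\beta(t)\exp(-\epsilon t),\qquad\tilde\gamma=\gamma+\epsilon .
\]
For $z=1$ and every $y$, this multiplies the solution of \eqref{V}, taken with the unscaled weights, by $\exp(\epsilon t)$. The factor cancels on normalising, so $m$ has the same distribution. But $\int_0^T\gamma$ has changed, and by Lemma~\ref{lem:rates} this integral is preserved by congruence up to a time change.
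\end{proof}

\end{document}
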